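# Block size versus iteration count for solving factorised linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations are needed to solve $UV\beta=y$, with $U$ of full column rank and $V$ of full row rank, when one iteration multiplies each factor and its adjoint by $s$ vectors in parallel. Arithmetic is exact, and only these products are counted. Let $\kappa$ bound the condition numbers of $U^*U$ and $VV^*$, and let $\mu$ bound the spectral norms of the entrywise moduli of their scaled resolvents. Assume that $\mu$ stays away from $1$, that $s$ and the inner dimension are polynomially bounded in $\kappa$, and that $|\log(s/\mu^2)|=o(\log\kappa/\log\log\kappa)$. We prove that $\mu^2$ is a critical block size. Well below it, the optimal worst-case iteration count over all randomized methods is $(\mu^2/s)^{1+o(1)}$. Well above it, the count is $\kappa^{(2+o(1))/\log_2(s/\mu^2)}$. In the intermediate range, which contains every fixed $s$ and fixed $\mu>1$, it is $\exp(\Theta(\sqrt{\log\kappa}))$.

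2020 *Mathematics Subject Classification.* 65F10; 65Y20; 68Q17

*Keywords.* Factorised linear systems, Block iterative methods, Matrix-vector complexity, Lower bounds

## 1. Introduction

When a data matrix is stored as a product of two factors, regression leads to the factorised linear system

$$UV\beta=y, \tag{1}$$

where $U\in\mathbb C^{m\times k}$ and $V\in\mathbb C^{k\times n}$ have rank $k$. Its least-norm least-squares solution is

$$\beta_*=V^*(VV^*)^{-1}x_*,\qquad x_*=(U^*U)^{-1}U^*y. \tag{2}$$

Thus (1) splits into the subsystems $Ux=y$ and $V\beta=x$, and $UV$ never has to be formed.

Ma, Needell and Ramdas [1] solved (1) by interlacing randomized Kaczmarz steps for the two subsystems. Building on the averaged block steps of Necoara [2] and of Du, Si and Sun [3], Zhao, Wang and Zhang [4] obtained the parallel methods BRK-RK and BREK-RK. Their experiments show that more parallel work per iteration can reduce the iteration count substantially. We ask how far this exchange can be pushed by any method that multiplies by the factors. A block in [4] is a set of rows. We allow a more powerful iteration, which multiplies each whole factor and its adjoint by a block of $s$ vectors.

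Let $\kappa$ bound the condition numbers of $U^*U$ and $VV^*$. The conjugate gradient method needs $O(\sqrt\kappa)$ products per digit. Without further assumptions this is optimal, for deterministic methods [5] and for randomized ones [6–8]. Structure can change the answer completely. Jambulapati et al. [9] recover a preconditioner from polylogarithmically many products when the matrix is within a constant spectral factor of an unknown graph Laplacian. Approximation of other structured matrices from products is studied in [10].

We measure the structure of a Gram matrix $A$ of order $k$ by

$$\chi(A)=\sup_{t>0}\big\|\,|t(A+tI)^{-1}|\,\big\|_2, \tag{3}$$

where $|\cdot|$ is the entrywise modulus. This number always lies in $[1,\sqrt k]$, and it equals $1$ for Laplacians. Let $\mu$ bound $\chi(U^*U)$ and $\chi(VV^*)$, and put

$$L=\log_2\kappa,\qquad \sigma=\log_2(s/\mu^2). \tag{4}$$

Our main result, Theorem 2.1, is summarized in Table 1.

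Table 1: Optimal worst-case iteration count as $\kappa\to\infty$, for $\mu\ge\mu_0>1$, $|\sigma|=o(L/\log L)$, and $k,s$ polynomially bounded as in Theorem 2.1

| Block size | Number of iterations |
|---|---|
| $\sigma/\sqrt L\to-\infty$ | $(\mu^2/s)^{1+o(1)}$ |
| $\sigma=O(\sqrt L)$ | $2^{\Theta(\sqrt L)}$ |
| $\sigma/\sqrt L\to+\infty$ | $\kappa^{(2+o(1))/\sigma}$ |

The central point is the lower bound, together with the fact that an upper bound meets it. In particular, the polylogarithmic count known for Laplacians does not extend to the class $\chi\le\mu$ for any fixed $\mu>1$. This remains so if the scaled resolvents are bounded by $\mu$ in the maximum norm.

Several ingredients come from earlier work. The upper bound uses a sequence of decreasing shifts and a sketched potential argument, as in [9], and the smoothing steps of multigrid [11]. The hard matrix comes from a hierarchical basis [12], or equivalently from cyclic reduction [13] run backwards. Related tridiagonal matrices occur as hierarchical Hamiltonians [14]. Chains are classical in lower bounds [5], and the conditioning of Haar matrices on products is used in [7].

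We write $A^{(i)}$ for the $i$th row of $A$. The symbols $\|A\|_1$, $\|A\|_2$ and $\|A\|_\infty$ denote operator norms, $\|A\|_F$ the Frobenius norm, and $\|A\|_{(p)}$ the Schatten $p$-norm. We put $x_+=\max\{x,0\}$. A square matrix is accretive if $A+A^*\succeq0$, and we use (3) for such matrices too.

Section 2 fixes the model and states the main result. Section 3 gives a method for approximating a matrix from products, and Section 4 uses it to prove the upper bound. Section 5 constructs hard examples and completes the proof. Section 6 concludes.

## 2. Preliminaries and the main result

In a *block iteration of size $s$*, a method chooses at most $s$ vectors for each of $U,U^*,V,V^*$ and then receives all the products. The choice may depend on $y$, on the answers of earlier iterations, and on random numbers. For a single square matrix $A$, the products are with $A$ and $A^*$. All other computation is exact and free. Once the row and column norms are known, an iteration of BRK-RK or BREK-RK takes at most six block iterations of size one.

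Let $\mathcal F(\kappa,\mu)$ consist of the systems (1), consistent or not, for which the eigenvalues of $U^*U$ and $VV^*$ lie in $[1/\kappa,1]$ and both matrices have $\chi\le\mu$. The method is given $\kappa$ and $\mu$.

Fix $c\ge2$. Let $N(\kappa,\mu,s)$ be the least number of block iterations of size $s$ with which some randomized method returns $b$ satisfying

$$\|b-\beta_*\|_2\le\tfrac12\|\beta_*\|_2\quad\text{with probability at least }\tfrac23 \tag{5}$$

on every system in $\mathcal F(\kappa,\mu)$ with $k\le\kappa^c$. With the notation (4), define

$$\Psi=\tfrac12\Big(\sqrt{\sigma^2+8L}-\sigma\Big),\qquad \Phi=\sqrt{\sigma_+^2+4L}-\sigma .$$

**Theorem 2.1.** *Fix $c\ge2$ and $\mu_0>1$. Let $\kappa\to\infty$, with $\mu\ge\mu_0$, $1\le s\le\kappa^{c-1}$ and $|\sigma|=o(L/\log L)$. Then*

$$(1-o(1))\,\Psi\le\log_2N(\kappa,\mu,s)\le(1+o(1))\,\Phi .$$

*Moreover, $\Psi\le\Phi\le\frac32\Psi$. Both quantities are asymptotic to $|\sigma|$ when $\sigma/\sqrt L\to-\infty$, and to $2L/\sigma$ when $\sigma/\sqrt L\to+\infty$.*

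For an accretive matrix $A$ of order $k$, write $A_t=A+tI$ and $R_t=tA_t^{-1}$. The identity

$$\|A_tx\|_2^2=\|Ax\|_2^2+2t\operatorname{Re}(x^*Ax)+t^2\|x\|_2^2$$

gives, for $t>0$ and $0\le\tau\le t$,

$$\|R_t\|_2\le1,\qquad \|A_\tau A_t^{-1}\|_2\le1,\qquad \|A_t^{-1}\|_2\le\|A^{-1}\|_2, \tag{6}$$

where the last inequality assumes that $A$ is nonsingular. Since $R_t\to I$ as $t\to\infty$ and $\||R_t|\|_2\le\|R_t\|_F$, we have $1\le\chi(A)\le\sqrt k$. Positive scaling does not change $\chi$.

For Hermitian $A\succeq0$ we also have $\chi(A)\le\sup_t\|R_t\|_\infty$. For every $\alpha>0$, the matrix $R_t$ is a convex combination of the powers $(I-\alpha A)^j$ whenever those powers are bounded. Hence

$$\chi(A)\le\sup_{j\ge0}\|(I-\alpha A)^j\|_\infty .$$

For $A=U^*U$, these powers propagate the mean error of the averaged block Kaczmarz method. So $\chi(U^*U)$ is small whenever that mean iteration is stable in the maximum norm. Taking $\alpha$ small shows that $\chi(A)=1$ for diagonally dominant $A\succeq0$.

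We shall use two known inequalities.

**Lemma 2.2** (Ball, Carlen and Lieb [15])**.** *For $p\ge2$ and square matrices $S,D$ of the same order,*

$$\|S+D\|_{(p)}^2+\|S-D\|_{(p)}^2\le2\|S\|_{(p)}^2+2(p-1)\|D\|_{(p)}^2 .$$

**Lemma 2.3** (Johnson–Lindenstrauss lemma [16], Gaussian inner-product form)**.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\Omega\in\mathbb R^{d\times w}$ have independent $N(0,1/w)$ entries. For fixed row vectors $f,g\in\mathbb C^d$ and $0<\gamma\le1$,*

$$\mathbb P\big\{|f(I-\Omega\Omega^T)g^*|>\gamma\|f\|_2\|g\|_2\big\}\le c_1e^{-c_2\gamma^2w}.$$

The complex statement follows from the real one by separating real and imaginary parts.

## 3. The averaged approximation method

This section shows how to approximate a matrix $W$ in the spectral norm when $\||W|\|_2$ is bounded. Algorithm 1 averages matrices that agree with $W$ on random blocks. The blocks are directed towards the current error, and each pass of the outer loop halves the error bound.

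> **Algorithm 1** The averaged approximation method
>
> **Input:** products with a Hermitian matrix $W$ of order $d\ge2$; parameters $\mu,\theta,w$.
>
> 1. Let $p$ be the least even integer with $p\ge\log_2d$. Set $T=512p$, $B=0$ and $\rho=2$.
> 2. **While** $\rho>\theta$ **do** steps 3 and 4.
> 3. **For** $t=1,\dots,T$:
>    - Put $S_{t-1}=\sum_{i<t}(W-M_i)$ and draw a fresh $\Omega$ as in Lemma 2.3.
>    - Compute $Y=S_{t-1}^{p/2}\Omega$ and $WY$.
>    - Let $M_t$ be the Hermitian matrix of least Frobenius norm with $\||M_t|\|_2\le\mu$, $\|M_t-B\|_2\le\rho$ and $M_tY=WY$. Stop if there is none.
> 4. Set $B=T^{-1}\sum_{t=1}^TM_t$ and $\rho=\rho/2$.
>
> **Output:** $B$.

**Theorem 3.1.** *Let $W\in\mathbb C^{k\times k}$ satisfy $\|W\|_2\le2$ and $\||W|\|_2\le\mu$, where $\mu\ge1$. Let $0<\theta,\delta<1$ and $\ell=\log(2k/(\theta\delta))$. With probability at least $1-\delta$, a matrix $B$ with $\|W-B\|_2\le\theta$ is obtained from $O(\ell^3)$ block iterations of size $O(\mu^2\theta^{-2}\ell)$.*

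*Proof.* We apply Algorithm 1 to $\begin{pmatrix}0&W\\W^*&0\end{pmatrix}$ and return the upper right block of its output. This matrix satisfies the same two norm bounds. We may therefore assume that $W$ is Hermitian of order $d=2k$.

Put $\gamma=\theta/(32\mu)$, and suppose that $\|W-B\|_2\le\rho$ at the start of a pass. Then $W$ itself satisfies the constraints in step 3. They define a compact convex set, so $M_t$ is well defined.

Consider one step. Write $S=S_{t-1}$, $D=W-M_t$, $F=S^{p/2}$ and $G=S^{p/2-1}$. There are $O(\ell^2)$ steps in the whole algorithm. By Lemma 2.3 and a union bound, a width $w=O(\gamma^{-2}\ell)$ ensures, with probability at least $1-\delta$, that

$$|F^{(u)}(I-\Omega\Omega^T)(G^{(v)})^*|\le\gamma\|F^{(u)}\|_2\|G^{(v)}\|_2 \tag{7}$$

for all $u,v$ at every step. Assume that this event occurs.

Since $d^{1/p}\le2$, Hölder's inequality gives $\|F\|_F\|G\|_F\le2\|S\|_{(p)}^{p-1}$. By construction, $DF\Omega=0$ and $\||D|\|_2\le2\mu$. From (7),

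$$\begin{aligned}
|\operatorname{tr}(DS^{p-1})|&=|\operatorname{tr}(DF(I-\Omega\Omega^T)G^*)|\\
&\le\gamma\sum_{u,v}|D_{vu}|\,\|F^{(u)}\|_2\|G^{(v)}\|_2\\
&\le2\mu\gamma\|F\|_F\|G\|_F\le\frac\rho8\|S\|_{(p)}^{p-1}.
\end{aligned}$$

For $S\ne0$, put $a=\operatorname{tr}(DS^{p-1})/\|S\|_{(p)}^{p-1}$. Hölder's inequality gives $\|S-D\|_{(p)}\ge\big|\|S\|_{(p)}-a\big|$, and hence

$$\|S-D\|_{(p)}^2\ge\|S\|_{(p)}^2-\frac\rho4\|S\|_{(p)}.$$

This also holds for $S=0$. Moreover, $\|D\|_{(p)}\le2\|D\|_2\le4\rho$. Lemma 2.2 now yields

$$\|S_t\|_{(p)}^2\le\|S_{t-1}\|_{(p)}^2+\frac\rho4\|S_{t-1}\|_{(p)}+32p\rho^2 .$$

Therefore $x=\max_{t\le T}\|S_t\|_{(p)}$ satisfies $x^2\le T\rho x/4+32pT\rho^2$, so that

$$x\le T\rho/4+\rho\sqrt{32pT}=T\rho/2 .$$

The new average has error $\|S_T\|_2/T\le\rho/2$, which completes the induction over passes.

A product with $S$ needs one product with $W$. Each of the $O(\ell^2)$ steps thus takes $p/2+1$ block iterations of size $w$. □

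## 4. The multilevel block method

Let $A$ be accretive with singular values in $[1/\kappa,1]$, where $\kappa\ge2$. To solve $Ax=f$, we first divide the equation by $8$. From here on, $\|A\|_2\le1/8$ and $\|A^{-1}\|_2\le8\kappa$. Put

$$h=\lceil L\rceil+5,\qquad t_i=2^{-i}\quad(0\le i\le h).$$

We call a matrix $P$ a *$t$-solver* if

$$\|A_tPA_t-A_t\|_2\le t/4 .$$

The identity is a $1$-solver, because $\|A_1A\|_2\le9/64$. For a $t$-solver $P$ and $0\le\tau\le t$, we have

$$I-PA_\tau=(I-PA_t)A_t^{-1}A_\tau+(t-\tau)A_t^{-1}.$$

It follows from (6) that

$$\|I-PA_\tau\|_2\le\tfrac14+(t-\tau)\|A_t^{-1}\|_2 . \tag{8}$$

The resolvent identity gives the telescoping sum

$$A_{t_i}^{-1}=R_{t_0}+\sum_{l=1}^i\frac{R_{t_l}R_{t_{l-1}}}{t_{l-1}}.$$

Given explicit approximations $B_l$ to $R_{t_l}$, we therefore set

$$C_i=B_0+\sum_{l=1}^i\frac{B_lB_{l-1}}{t_{l-1}}. \tag{9}$$

For $\tau=t_i$, we combine $C_i$ with an earlier solver $P$ to define $P'$ by

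$$x_1=Pf,\qquad x_2=x_1+C_i(f-A_\tau x_1),\qquad P'f=x_2+P(f-A_\tau x_2). \tag{10}$$

This uses $P$ twice and $A$ twice. The same three steps with $P^*,C_i^*,A^*$ apply $(P')^*$.

Each use of (10) doubles the cost, so we group the shifts into levels. Put

$$J=\Big\lceil\sqrt{\sigma_+^2+4L}-\sigma_+\Big\rceil,\qquad a_j=\min\Big\{h,\Big\lceil\frac{\sigma_++J-j}2\Big\rceil+7\Big\}\quad(1\le j\le J).$$

Let $i_0=0$ and $i_j=a_1+\dots+a_j$. If no $a_j$ equals $h$, then

$$i_J\ge\frac{J\sigma_+}2+\frac{J^2}4-\frac J4+7J\ge L+6\ge h .$$

So $i_J\ge h$ in all cases. The *level* of an index $i\le h$ is the least $j\ge1$ with $i\le i_j$.

> **Algorithm 2** The multilevel block method
>
> **Input:** products with $A$ and $A^*$; $f,\kappa,\mu,s,\varepsilon,\delta$.
>
> 1. Set $P_{-1}=P_0=I$.
> 2. **For** $i=0,\dots,h$, with $j$ the level of $i$:
>    - Set $\theta_i=2^{-a_j}/(30(h+1))$ and $q_i=\lceil\log_{4/3}(2\sqrt k/\theta_i)\rceil$.
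>    - Define the operator $W_i=t_i\sum_{l=0}^{q_i-1}(I-P_{i-1}A_{t_i})^lP_{i-1}$.
>    - Compute $B_i$ from $W_i$ by Theorem 3.1, with parameters $2\mu$, $\theta_i/2$ and $\delta/(h+1)$.
>    - If $i\ge1$, let $P_i$ be the operator $P'$ of (9) and (10) with $P=P_{i_{j-1}}$.
> 3. Starting from $x=0$, repeat $x=x+P_h(f-Ax)$ for $\lceil\log_2(1/\varepsilon)\rceil$ steps.
>
> **Output:** $x$.

**Theorem 4.1.** *Let $\kappa\ge2$, $\mu\ge1$, $s\ge1$, $0<\varepsilon,\delta\le1/2$ and $\ell=\log(2k\kappa/\delta)$. Each of the following problems is solved to relative error $\varepsilon$ in the Euclidean norm, with probability at least $1-\delta$, in*

$$O\big(2^\Phi(\ell^8+\log(1/\varepsilon))\big)$$

*block iterations of size $s$.*

(a) *The system $Ax=f$, where $A\in\mathbb C^{k\times k}$ is accretive, has singular values in $[1/\kappa,1]$, and satisfies $\chi(A)\le\mu$.*

(b) *Any system in $\mathcal F(\kappa,\mu)$.*

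The proof rests on the following estimate. Up to a logarithmic factor, resolvents known to accuracy $\theta$ allow the shift to be multiplied by $\theta$ at twice the cost.

**Lemma 4.2.** *Let $1\le i\le h$ and $\tau=t_i\le t\le1$, and let $P$ be a $t$-solver. Suppose that*

$$\|B_l-R_{t_l}\|_2\le\theta\le\frac{\tau}{30(h+1)t}\qquad(0\le l\le i).$$

*Then the matrix $P'$ in (10) is a $\tau$-solver.*

*Proof.* Put $E_l=B_l-R_{t_l}$ and $E=C_i-A_\tau^{-1}$. Then

$$E=E_0+\sum_{l=1}^i\frac{E_lR_{t_{l-1}}+R_{t_l}E_{l-1}+E_lE_{l-1}}{t_{l-1}} . \tag{11}$$

By (10), we have $I-P'A_\tau=(I-PA_\tau)(I-C_iA_\tau)(I-PA_\tau)$. Since $I-C_iA_\tau=-EA_\tau$, this gives

$$A_\tau P'A_\tau-A_\tau=ZEZ,\qquad Z=A_\tau-A_\tau PA_\tau .$$

Let $F=A_\tau A_t^{-1}$ and $\Delta=A_tPA_t-A_t$. Then $A_\tau PA_\tau=F(A_t+\Delta)F$, and so

$$Z=(t-\tau)F-F\Delta F .$$

By (6), $\|F\|_2\le1$. For $u\ge\tau$, the matrix $FR_u=R_uF=uA_\tau A_u^{-1}A_t^{-1}$ has norm at most $u/t$. Consequently,

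$$\|Z\|_2\le2t,\qquad \|ZR_u\|_2\le2u,\qquad \|R_uZ\|_2\le2u .$$

Insert these bounds into (11), and use $t\le1$ and $\sum_{l=1}^it_{l-1}^{-1}\le1/\tau$. We obtain

$$\|ZEZ\|_2\le(6h+4)t\theta+\frac{4t^2\theta^2}{\tau}\le\Big(\frac15+\frac4{900}\Big)\tau\le\frac\tau4 .\qquad\square$$

*Proof of Theorem 4.1.* (a) We show by induction that $\|B_i-R_{t_i}\|_2\le\theta_i$ and that $P_i$ is a $t_i$-solver. The induction hypothesis and (8) give $\|I-P_{i-1}A_{t_i}\|_2\le3/4$. This bound also holds for $i=0$. Since

$$W_i=\big(I-(I-P_{i-1}A_{t_i})^{q_i}\big)R_{t_i},$$

we have $\|W_i-R_{t_i}\|_F\le\theta_i/2$. Hence $\|W_i\|_2\le2$ and $\||W_i|\|_2\le2\mu$. Theorem 3.1 then gives the bound for $B_i$, except with probability $\delta/(h+1)$.

Let $i\ge1$ have level $j$. The numbers $a_j$ are nonincreasing, so $\theta_l\le\theta_i$ for $l\le i$. Also, $t_{i_{j-1}}/t_i\le2^{a_j}$. Lemma 4.2 shows that $P_i$ is a $t_i$-solver. The whole induction succeeds with probability at least $1-\delta$.

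Since $t_h\le1/(32\kappa)$, inequalities (6) and (8) give $\|I-P_hA\|_2\le1/2$. Step 3 therefore reaches relative error $\varepsilon$.

It remains to count iterations. For $i$ of level $j$, an application of $P_i$ or $P_i^*$ takes at most $2^{j+1}-2$ successive products, by (10). Since $a_j\le h$, we have $\log(1/\theta_i)=O(\ell)$. An application of $W_i$ or $W_i^*$ thus takes $O(\ell2^j)$ successive products.

By Theorem 3.1, computing $B_i$ takes $O(\ell^42^j)$ block iterations of size $O(\ell^3\mu^24^{a_j})$. We split each of them into iterations of size $s$. There are $O(\ell)$ indices $i$, so step 2 costs

$$O\Big(\ell^8\max_{j\le J}2^j\big(1+4^{a_j}2^{-\sigma}\big)\Big)=O\big(\ell^82^{J+\sigma_+-\sigma}\big)=O(\ell^82^\Phi).$$

Step 3 costs $O(2^J\log(1/\varepsilon))$, and $J\le\Phi+1$.

(b) Apply part (a) to $U^*Ux=U^*y$ and then to $VV^*z=x$, with accuracy $\varepsilon'=\varepsilon/(3\kappa)$ and failure probability $\delta/2$. Each product with a Gram matrix takes two block iterations. For $b=V^*z$, equation (2) gives

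$$\|b-\beta_*\|_2\le\varepsilon'\kappa\|x\|_2+\sqrt\kappa\,\|x-x_*\|_2\le3\kappa\varepsilon'\|x_*\|_2 .$$

Since $\|x_*\|_2=\|V\beta_*\|_2\le\|\beta_*\|_2$, the proof is complete. □

## 5. Hard examples

We now construct systems on which the doubling in (10) is unavoidable. Their Gram matrices are block tridiagonal and have nearly diagonal resolvents. Nevertheless, their solutions depend on a product of $2^J$ unknown unitary matrices. In this section $J$ is a free parameter.

**Theorem 5.1.** *Let $J,s\ge1$ be integers, let $\mu>1$, and put*

$$g=40J\max\Big\{1,\frac{\sqrt{2^Js}}{\mu-1}\Big\},\qquad k=16s\,2^J(2^J+1).$$

*If $\kappa\ge3g^{J+2}$, there is a family of consistent systems in $\mathcal F(\kappa,\mu)$, with $m=n=k+1$ and $VV^*=I$, that has the following properties.*

(a) *The matrix $G=U^*U$ satisfies $\|t(G+tI)^{-1}\|_\infty\le\mu$ for all $t>0$.*

(b) *Every randomized method that achieves (5) on this family needs more than $2^{J-2}$ block iterations of size $s$.*

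(c) *The same lower bound holds for the positive definite systems $Gx=U^*y$ when products are taken with $G$.*

We first bound the speed at which a method can follow a chain of random unitary matrices.

**Lemma 5.2.** *Let $H_1,\dots,H_K$ be independent Haar unitary matrices of order $d$. Let $w_0$ be a fixed unit vector, and put $w_i=H_iw_{i-1}$. A deterministic method runs for $r$ rounds. In each round it uses earlier answers to choose, for every $i$, at most $p$ products with $H_i$ or $H_i^*$, and it then receives them all. If $q=rp<d$, any output $z$ with $\|z\|_2\le1$ satisfies*

$$\mathbb E|z^*w_K|^2\le\frac rK+\frac{q+1}{d-q}.$$

*Proof.* An answer $u=H_i^*v$ is equivalent to the relation $H_iu=v$. The answers received at any time therefore specify $H_i$ on a subspace of dimension at most $q$. Let $D_i$ be the orthogonal projector onto this subspace, and put $D_i'=H_iD_iH_i^*$. Let $\mathbb E'$ denote expectation conditional on these answers.

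Conditionally, the $H_i$ are independent, and each is a uniformly distributed isometry from $\ker D_i$ onto $\ker D_i'$. This follows by induction over single products. A product concerns only one $H_i$, and its vector is fixed by earlier answers. After subtracting the known part, it reveals the image of one vector under the remaining isometry or its inverse. By unitary invariance, the isometry stays uniform between the orthogonal complements.

Put $m_i=\mathbb E'w_i$ and $\Sigma_i=\mathbb E'[w_iw_i^*]$. Given the answers and $w_{i-1}$, the vector $H_i(I-D_i)w_{i-1}$ is uniform on a sphere of radius at most $1$ in $\ker D_i'$. Hence

$$m_i=H_iD_im_{i-1},\qquad \Sigma_i\preceq H_iD_i\Sigma_{i-1}D_iH_i^*+\frac{I-D_i'}{d-q}.$$

Induction on $i$ gives

$$\Sigma_i\preceq m_im_i^*+\frac{I}{d-q}. \tag{12}$$

In the next round, $D_i$ increases by a projector $\Delta_i\preceq I-D_i$ of rank at most $p$. This projector depends only on the earlier answers and on $H_i$. It is therefore conditionally independent of $w_{i-1}$. By (12),

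$$\mathbb E'\|\Delta_iw_{i-1}\|_2^2\le\|(I-D_i)m_{i-1}\|_2^2+\frac p{d-q}=\|m_{i-1}\|_2^2-\|m_i\|_2^2+\frac p{d-q}.$$

The sum over $i$ telescopes and is at most $1+Kp/(d-q)$. After $r$ rounds we thus have

$$\sum_{i=1}^K\mathbb E\|D_iw_{i-1}\|_2^2\le r+\frac{Kq}{d-q}.$$

At that time, $\|m_K\|_2^2\le\|m_i\|_2^2\le\mathbb E'\|D_iw_{i-1}\|_2^2$ for every $i\ge1$, by Jensen's inequality. It follows that $\mathbb E\|m_K\|_2^2\le r/K+q/(d-q)$. Applying (12) to $z^*\Sigma_Kz$ finishes the proof. □

*Proof of Theorem 5.1.* Put $K=2^J$, $d=16Ks$ and $\theta=1/g$.

*Step 1: a tridiagonal matrix.* Use the indices $0,\dots,K$. For $i\ge1$, let $2^{\nu(i)}$ be the largest power of two dividing $i$. An index $0<i<K$ has the two parents $i\pm2^{\nu(i)}$. The index $K$ has the single parent $0$, and the index $0$ has none. Let $\Pi_{ij}=1$ if $j$ is a parent of $i$, and $\Pi_{ij}=0$ otherwise. Define

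$$M=I-\theta\Pi,\qquad \Lambda=\operatorname{diag}\big(\theta^{J+2},\theta^{\nu(1)},\dots,\theta^{\nu(K)}\big),\qquad T=M^T\Lambda M .$$

An off-diagonal entry of $T$ can arise only from a child and its parent, or from the two parents of one index. In either case, the two indices are the endpoints of a dyadic interval $[a2^j,(a+1)2^j]$.

Exactly one endpoint of such an interval is an odd multiple of $2^j$, and the other endpoint is its parent. This contributes $-\theta^{j+1}$. If $j\ge1$, the midpoint has both endpoints as parents, and it contributes $\theta^{j-1}\theta^2$. The two contributions cancel. Hence $T$ is tridiagonal.

*Step 2: its resolvents.* In this step, write $\|\cdot\|=\max\{\|\cdot\|_1,\|\cdot\|_\infty\}$. This norm is submultiplicative and dominates $\|\cdot\|_2$. Every index has at most two parents and at most $2J$ children, so

$$\|M-I\|\le\eta:=2J\theta\le1/20 .$$

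In particular, the eigenvalues of $T/2$ lie in $[\theta^{J+2}/3,1]\subseteq[1/\kappa,1]$.

Let $E=M^{-T}M^{-1}-I$, so that $\|E\|\le(1-\eta)^{-2}-1\le2.2\eta$. The matrix $F=t(\Lambda+tI)^{-1}$ is diagonal with entries in $[0,1]$. From $T+tI=M^T(\Lambda+tI+tE)M$ we obtain

$$t(T+tI)^{-1}=M^{-1}(I+FE)^{-1}FM^{-T}.$$

Therefore, for every $t>0$,

$$\|t(T+tI)^{-1}-F\|\le\frac1{(1-\eta)^2(1-2.2\eta)}-1\le5\eta . \tag{13}$$

*Step 3: the factors.* Take $H_i$ and $w_i$ as in Lemma 5.2. Put $Q_K=I$ and $Q_i=H_{K-i}\cdots H_1$ for $i<K$, and let $Q=\operatorname{diag}(Q_0,\dots,Q_K)$. Let $T/2=C^TC$ be the Cholesky factorisation, in which $C$ is upper bidiagonal. Appending one zero row or column, define

$$U=\begin{pmatrix}Q(C\otimes I_d)Q^*\\0\end{pmatrix},\qquad V=\begin{pmatrix}I_k&0\end{pmatrix},\qquad y=\begin{pmatrix}e_K\otimes w_0\\0\end{pmatrix}.$$

This system is consistent, and $G=\frac12Q(T\otimes I_d)Q^*$. Conjugation by $Q$ leaves $F\otimes I_d$ unchanged. Each unitary block $Q_iQ_j^*$ has absolute row sums at most $\sqrt d$. By (13),

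$$\sup_{t>0}\|t(G+tI)^{-1}\|_\infty\le1+5\eta\sqrt d=1+40J\theta\sqrt{Ks}\le\mu .$$

This proves (a) and shows that the system belongs to $\mathcal F(\kappa,\mu)$.

*Step 4: the solution.* We have $M^Te_0=e_0$ and $M^Te_K=e_K-\theta e_0$. Hence

$$T^{-1}e_K=\theta^{-J-1}v,\qquad v=M^{-1}(e_0+\theta e_K),\qquad \|v-e_0\|_2\le\frac{\eta+\theta}{1-\eta}<0.08 .$$

Since $C^Te_K=C_{KK}e_K$, the vector $U^*y=C_{KK}\,e_K\otimes w_0$ does not depend on the $H_i$. Moreover, $x_*$ is a positive multiple of $Q(v\otimes w_0)$, and $\beta_*$ is $x_*$ with a zero appended. The vector $Q(v\otimes w_0)$ lies within $0.08$ of $e_0\otimes w_K$.

Suppose that an output has relative error at most $1/2$. After the same rescaling, its block with index $0$ lies within $0.54+0.08=0.62$ of $w_K$. Let $z$ be this block normalised to unit length, with $z=0$ if the block vanishes. A successful output then satisfies $|z^*w_K|^2\ge1-0.62^2>0.6$.

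Take a method that succeeds with probability at least $2/3$ on every member of the family. By averaging, we can fix its internal randomness so that it succeeds with probability at least $2/3$ over the $H_i$. For the resulting deterministic method,

$$\mathbb E|z^*w_K|^2\ge0.4 . \tag{14}$$

*Step 5: the count.* The only unknown blocks of $U$ and $G$ are known multiples of $Q_{i-1}Q_i^*=H_{K-i+1}$ and their adjoints. In both (b) and (c), a block iteration is therefore simulated by one round of Lemma 5.2 with $p=4s$. If the method uses $r\le K/4$ iterations, then $q\le Ks$, and the lemma gives

$$\mathbb E|z^*w_K|^2\le\frac14+\frac{Ks+1}{15Ks}\le0.35 .$$

This contradicts (14), and proves (b) and (c). □

*Proof of Theorem 2.1.* The number $\Psi$ is the positive root of $\Psi(\Psi+\sigma)=2L$. Both $\Psi$ and $\Psi+\sigma$ are positive and at most $|\sigma|+\sqrt{2L}$. The hypothesis on $\sigma$ thus gives

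$$\Psi=o(L/\log L),\qquad \Psi/\log L\to\infty . \tag{15}$$

For $\sigma\ge0$, we have $\Phi(\Phi/2+\sigma)=2L$, which implies $\Psi\le\Phi\le\sqrt2\,\Psi$. For $\sigma=-x\sqrt L<0$, we have $\Phi=(2+x)\sqrt L\ge\Psi$. In this case $\Phi\le\frac32\Psi$ is equivalent to $x+8\le3\sqrt{x^2+8}$, which follows from the Cauchy–Schwarz inequality. The two asymptotic statements follow by expanding the square roots.

Since $k\le\kappa^c$, Theorem 4.1(b) gives $\log_2N\le\Phi+O(\log L)$. By (15), this is $(1+o(1))\Phi$.

For the lower bound, fix $0<\xi<1$ and take $J=\lfloor(1-\xi)\Psi\rfloor$ in Theorem 5.1. Since $\mu/(\mu-1)\le\mu_0/(\mu_0-1)$,

$$\log_2g\le\tfrac12(J+\sigma)_++O(\log L)\le\tfrac12(\Psi+\sigma)+O(\log L).$$

Using (15), we obtain

$$\log_2(3g^{J+2})\le\Big(1-\xi+\frac2\Psi\Big)L+O(\Psi\log L)\le L$$

for all large $\kappa$. Also $J=o(L)$, so $k\le32s4^J\le\kappa^c$ for all large $\kappa$. Theorem 5.1(b) gives $\log_2N>J-2$. Since $\xi$ is arbitrary, the proof is complete. □

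**Remark 5.3.** Theorems 4.1(a) and 5.1(c) show that Theorem 2.1 also holds for a single square matrix, both in the accretive class and in the positive definite class. Thus, in the ranges of Table 1, positive definiteness does not give the square-root saving familiar from the conjugate gradient method.

**Remark 5.4.** The choice of factorisation can matter exponentially. The hard matrix also factors as $2G=U_1V_1$, where

$$U_1=Q(M^T\otimes I_d)Q^*,\qquad V_1=Q(\Lambda M\otimes I_d)Q^* .$$

Here $\Lambda$ is known and $\Pi^{J+2}=0$. Finite Neumann series therefore solve the two subsystems exactly with $2J+2$ products in total. With products by the entire matrix $G$, more than $2^{J-2}$ block iterations are necessary.

## 6. Conclusion

Under the hypotheses of Theorem 2.1, we have determined how the optimal iteration count for a factorised linear system depends on the block size. The logarithm of the count is asymptotically exact when $|\log(s/\mu^2)|$ is much larger than $\sqrt{\log\kappa}$, and is known within a factor $3/2+o(1)$ otherwise.

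The exact constant in the intermediate range remains open. For fixed $\mu>1$ and $s=1$, our bounds are $2^{(\sqrt2-o(1))\sqrt{\log_2\kappa}}$ and $2^{(2+o(1))\sqrt{\log_2\kappa}}$. The upper bound counts products only. Algorithm 1 solves convex problems between products, and we make no claim about its running time or its behaviour in finite precision.

## References

[1] A. Ma, D. Needell, A. Ramdas, *Iterative methods for solving factorized linear systems*, SIAM J. Matrix Anal. Appl. 39 (2018), 104–122.

[2] I. Necoara, *Faster randomized block Kaczmarz algorithms*, SIAM J. Matrix Anal. Appl. 40 (2019), 1425–1452.

[3] K. Du, W.-T. Si, X.-H. Sun, *Randomized extended average block Kaczmarz for solving least squares*, SIAM J. Sci. Comput. 42 (2020), A3541–A3559.

[4] J. Zhao, X. Wang, J. Zhang, *Randomized average block iterative methods for solving factorised linear systems*, Filomat 37 (2023), 4603–4620.

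[5] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[6] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, *The gradient complexity of linear regression*, Proceedings of the Conference on Learning Theory, 2020.

[7] M. Dereziński, E. N. Epperly, R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, preprint, arXiv:2602.04842, 2026.

[8] O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, preprint, arXiv:2609.10874, 2026.

[9] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian, *Structured semidefinite programming for recovering structured preconditioners*, preprint, arXiv:2310.18265, 2023.

[10] N. Amsel, P. Avi, T. Chen, F. D. Keles, C. Hegde, C. Musco, C. Musco, D. Persson, *Query efficient structured matrix learning*, preprint, arXiv:2507.19290, 2025.

[11] W. Hackbusch, *Multi-Grid Methods and Applications*, Springer, 1985.

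[12] H. Yserentant, *On the multi-level splitting of finite element spaces*, Numer. Math. 49 (1986), 379–412.

[13] B. L. Buzbee, G. H. Golub, C. W. Nielson, *On direct methods for solving Poisson's equations*, SIAM J. Numer. Anal. 7 (1970), 627–656.

[14] H. Kunz, R. Livi, A. Sütő, *Cantor spectrum and singular continuity for a hierarchical Hamiltonian*, Comm. Math. Phys. 122 (1989), 643–679.

[15] K. Ball, E. A. Carlen, E. H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. 115 (1994), 463–482.

[16] W. B. Johnson, J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math. 26 (1984), 189–206.
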